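# A Test-Function Argument for SGD Diffusion: The Escape Time Formula Has a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Gradient Descent (SGD) tends to leave sharp minima sooner than flat ones. Xie, Sato and Sugiyama quantified this with a formula for the mean escape time, which they derived by a formal Kramers calculation. We give a short rigorous proof for $C^2$ losses in any dimension. It applies Dynkin's formula to two test functions, and needs no density approximation, Gaussian integral, or large deviation theorem. When the curvatures at the minimum and the saddle differ, the formula holds exactly, with a parameter $s\in(0,1)$ that converges to an explicit average over the escape path. When they agree, it gives the correct exponential rate. Counterexamples show that both qualifications are necessary.

## 1 Introduction

Deep networks are usually trained by SGD, and their generalization has long been linked to the flatness of the minima it finds (Hochreiter & Schmidhuber, 1997). Xie, Sato & Sugiyama (2021), called XSS below, explained the preference for flat minima through the time needed to leave a valley. Their main result, Theorem 3.2, states that the mean escape time from a minimum $a$ through a saddle $b$ is

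$$
\tau=\frac{2\pi}{|H_{be}|}\exp\left[\frac{2B\Delta L}{\eta}\left(\frac{s}{H_{ae}}+\frac{1-s}{|H_{be}|}\right)\right]\tag{1}
$$

for some path-dependent $s\in(0,1)$. Here $B$ is the batch size, $\eta$ the learning rate, and $\Delta L$ the barrier height. The numbers $H_{ae}$ and $H_{be}$ are the Hessian eigenvalues at $a$ and $b$ in the escape direction.

Diffusion theory offers several routes to such estimates. XSS followed Kramers (1940), dividing an approximate population by an approximate flux. Freidlin & Wentzell (2012) obtained exponential rates of exit times from a large deviation principle. Hu et al. (2019) applied their theorem to SGD near a minimum, and Ibayashi & Imaizumi (2021) applied it to a quadratic valley. Ishii & Souganidis (2015), whose method is closest to ours, recovered the exponential time scale from barrier functions and viscosity solutions. Bouchet & Reygner (2016) formally derived prefactors for irreversible diffusions. Nectoux (2026) proved their formula for a class of smooth double wells with isotropic noise.

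However, the Kramers calculation does not control its errors, and the rigorous routes rest on substantial general theory. We observe that the escape path of XSS allows an explicit barrier function, which is checked by completing a square. Our contributions are:

- We prove (1) in a self-contained way, for $C^2$ losses in $\mathbb R^n$ with anisotropic, parameter-dependent noise (Theorem 3.1).
- We identify the limit of $s$ as $\eta/B\to0$.
- We show that (1) needs two corrections. For SGD, $s$ cannot in general be independent of $\eta/B$, and the prefactor can be wrong for every $s$ when $H_{ae}=|H_{be}|$.
- For the reduced equation that XSS solve, we obtain (1) asymptotically with constant $s$ from a single integral (Section 4).

## 2 Gradient Noise and Continuous-Time SGD

Let $L\in C^2(\mathbb R^n)$ be the training loss, let $H$ be its Hessian, and put $\varepsilon=\eta/(2B)$.

**Gradient noise.** Let $A(\theta)$ be the covariance of a single-sample gradient, assumed continuous and positive definite. The diffusion matrix of XSS is $D=\varepsilon A$. They take $A=[H]^+$ near critical points, where $[\cdot]^+$ replaces eigenvalues by their absolute values. We need this only at the two points $a$ and $b$.

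**SGD dynamics.** As in XSS, SGD is modeled by the Itô equation

$$
d\theta_t=-\nabla L(\theta_t)\,dt+\sqrt{2\varepsilon A(\theta_t)}\,dW_t,\qquad\theta_0=a.\tag{2}
$$

Any weak solution will do. Its generator is $\mathcal Gf=\varepsilon\operatorname{tr}(A\nabla^2f)-\nabla L\cdot\nabla f$. Suppose the exit time $\sigma_G$ of an open set $G$ has finite mean, $f$ is $C^2$ near $\overline G$, and either $G$ or the support of $f$ is bounded. Taking expectations in Itô's formula gives Dynkin's formula,

$$
\mathbb Ef(\theta_{\sigma_G})-f(a)=\mathbb E\int_0^{\sigma_G}\mathcal Gf(\theta_t)\,dt.\tag{3}
$$

**Test functions.** At each point $\theta$, define the convex quadratic $Q(p)=p^\top Ap-p\cdot\nabla L$. For $C^2$ functions $\chi$ and $\psi$, with $v=2A\nabla\psi-\nabla L$, the product rule gives

$$
e^{-\psi/\varepsilon}\,\mathcal G(\chi e^{\psi/\varepsilon})=\chi\left[\frac{Q(\nabla\psi)}{\varepsilon}+\operatorname{tr}(A\nabla^2\psi)\right]+v\cdot\nabla\chi+\varepsilon\operatorname{tr}(A\nabla^2\chi).\tag{4}
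$$

## 3 SGD Escape Theory

The valley $V_a$ is a bounded open set whose only critical point is the minimum $a$. The saddle $b$ lies on its boundary, $\Delta L=L(b)-L(a)$, and $c$ is a point beyond $b$. Escape means leaving a fixed open set $\Omega\supseteq V_a$ with $c\notin\overline\Omega$. This covers both reaching the edge of the valley and descending past the saddle. We write

$$
\tau=\mathbb E\sigma_\Omega,\qquad\mu(N)=\mathbb E\int_0^{\sigma_\Omega}\mathbf 1_N(\theta_t)\,dt.
$$

**Escape paths.** Paths are compared by their action, a smaller action meaning a more likely path. In the geometric form of Heymann & Vanden-Eijnden (2008), the action of a piecewise $C^1$ path $\omega$ is

$$
\int\ell(\omega,\dot\omega)\,dt,\qquad\ell(\theta,u)=\max_{Q(p)\le0}p\cdot u=\tfrac12\left(|u|_{A^{-1}}|\nabla L|_{A^{-1}}+u^\top A^{-1}\nabla L\right),\tag{5}
$$

where $|u|_{A^{-1}}^2=u^\top A^{-1}u$. We use only this definition, and no theorem about it.

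**Assumptions.** The low temperature approximation of XSS is the limit $\varepsilon\to0$. We do not need their Taylor approximation. The following are precise forms of the other hypotheses in their statement and proof. Appendix B gives the correspondence.

**Assumption 1 (Most Possible Path).** *A smooth embedded arc $\Gamma:[0,x_c]\to\mathbb R^n$, with unit tangent $\mathbf e=\Gamma'$, runs from $a$ through $b=\Gamma(x_b)$ to $c$. No path from $a$ to the outside of $V_a$ has smaller action. The loss $U=L\circ\Gamma$ increases up to $x_b$ and then decreases. Along $\Gamma$ we have $\nabla L=U'\mathbf e$ and $A\mathbf e=h\mathbf e$ for a scalar function $h$.*

**Assumption 2 (Weak Quasi-Equilibrium).** *We have $\tau<\infty$, and $\liminf_{\varepsilon\to0}\mu(N)/\tau>0$ for every neighborhood $N$ of $\{a,b\}$.*

Assumption 2 is automatic if $\overline\Omega$ is compact and contains no other critical point (Appendix B). The temperature along the path is $\varepsilon h$, and the relation $A=[H]^+$ gives $h(0)=H_{ae}$ and $h(x_b)=|H_{be}|$.

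**Assumption 3 (Two Temperatures).** *On $[0,x_b]$, the function $h$ stays between $H_{ae}$ and $|H_{be}|$.*

**SGD diffusion.** We can now state the main result, whose proof is in Appendix A.1.

**Theorem 3.1 (SGD Escapes Minima).** *Let $L\in C^2(\mathbb R^n)$, let the dynamics be (2), and let Assumptions 1–3 hold. There is $s_*\in(0,1)$, depending only on $U$ and $h$, such that*

$$
\lim_{\varepsilon\to0}\varepsilon\log\tau=\Delta L\left(\frac{s_*}{H_{ae}}+\frac{1-s_*}{|H_{be}|}\right).\tag{6}
$$

*If $H_{ae}\ne|H_{be}|$, then for all sufficiently small $\eta/B$, Equation (1) holds exactly for some $s\in(0,1)$. Moreover, $s\to s_*$ as $\eta/B\to0$.*

XSS define the escape time as the population of the valley divided by the outgoing flux. The measure $\mu$ is the steady state with a unit source at $a$ and absorption on $\partial\Omega$, so this ratio is $\mu(V_a)$. Our proof bounds it from both sides as well, and the theorem holds for either definition.

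## 4 Prefactor Analysis

When the curvatures differ, changing the prefactor of (1) by a constant factor only shifts $s$ by $O(\varepsilon)$. The prefactor has independent content only if $s$ is held constant or the curvatures agree. The following classical computation, which goes back to Pontryagin, Andronov & Vitt (1933), settles both cases. Its proof is in Appendix A.2, and Theorem 3.1 does not rely on it.

**Proposition 1.** *Let $x_-<0<x_b<x_+$. On $[x_-,x_+]$, let $U$ be $C^2$, and let $h>0$ and $m$ be continuous. Suppose that $U'>0$ on $(0,x_b)$, that $U'<0$ outside $[0,x_b]$, and that*

$$
h(0)=U''(0)=H_{ae},\qquad h(x_b)=-U''(x_b)=|H_{be}|.
$$

*Put $\Phi(x)=\int_0^xU'/h$ and $S=\Phi(x_b)$, and suppose $\Phi(x_-)>S$. If $dx_t=(-U'+\varepsilon m)\,dt+\sqrt{2\varepsilon h}\,dW_t$ and $x_0=0$, then the mean exit time from $(x_-,x_+)$ is*

$$
(1+o(1))\,\frac{2\pi}{H_{ae}}\exp\left(\frac S\varepsilon-\int_0^{x_b}\frac mh\right).\tag{7}
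$$

**The reduced equation.** Along the path, XSS use the current $-(U'P+\varepsilon hP')$ with a continuous density $P$. Their transverse Gaussian has covariance $\varepsilon I$ at both ends, so it cancels between population and flux. This model is the case $m=h'$, where $\exp(-\int_0^{x_b}m/h)=H_{ae}/|H_{be}|$. Under Assumption 3, (7) is therefore their formula (1) with the constant $s=s_*$, up to a factor $1+o(1)$. Appendix A.2 also covers an abrupt switch between the two temperatures.

**For SGD, $s$ cannot be constant.** In one dimension, (2) has the current $-(U'P+\varepsilon(hP)')$, which is the case $m=0$. The distinction between the two currents is familiar for inhomogeneous media (van Kampen, 1988).

Take $L=U$ and $A=h$ as in Proposition 1, with $h$ monotone and $H_{ae}\neq|H_{be}|$. Assumptions 1–3 hold for $V_a=(x_-,x_b)$ and $\Omega=(x_-,x_+)$. A constant $s$ would have to equal $s_*$ by (6). By (7), the true prefactor is then $2\pi/H_{ae}$, whereas (1) has $2\pi/|H_{be}|$.

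**Equal curvatures.** If $H_{ae}=|H_{be}|$, then (1) does not involve $s$. It is asymptotically correct in the setting of Proposition 1 with $m=0$, but it can fail in the plane. The example is in Appendix A.3.

**Proposition 2.** *There are smooth $L$ and $A$ on $\mathbb R^2$ satisfying Assumptions 1–3, with $b\in\Omega$, a unique least-action path out of $V_a$, and $H_{ae}=|H_{be}|=1$, such that*

$$
\limsup_{\varepsilon\to0}\frac{\tau}{2\pi e^{\Delta L/\varepsilon}}\le e^{-5/72}<1.
$$

## 5 Discussion

**What the proof removes.** XSS posit local Gibbs densities, rewrite the Fokker–Planck equation, and match two solutions at an intermediate point. They then evaluate four Gaussian integrals and cancel determinants. Our proof never estimates a density and treats all dimensions at once. Unlike the Freidlin–Wentzell proof, it uses no change of measure, estimate on path space, or decomposition into excursions.

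**What is borrowed.** The rate in (6) is the one predicted by Freidlin–Wentzell theory. Our lower bound is the smoothing argument of Ishii & Souganidis (2015, Sections 2–3), shortened by using $L$ in place of their auxiliary transport solution. For the upper bound, they construct a global semiconcave supersolution through Perron's method and the comparison and stability of viscosity solutions. Our main simplification is to replace it by one explicit function supported near $\Gamma$. Polynomial cutoffs of this kind are a standard device in maximum principle arguments (for example, Krylov & Safonov, 1980).

**The meaning of $s$.** The exponent is $\varepsilon^{-1}\int_a^b dL/h$, so each increment of loss is divided by the local temperature. If the temperature switches abruptly, $s_*$ is the fraction of the barrier climbed at the temperature of the minimum, as in XSS.

## 6 Conclusion

The SGD escape time formula follows from two applications of Dynkin's formula. Its exponential dependence on sharpness, batch size and learning rate holds for $C^2$ losses in any dimension. Its constant prefactor is correct for the reduced equation of XSS, but is not universal for the SGD diffusion.

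## A Proofs

### A.1 Proof of Theorem 3.1

On $\Gamma$, (5) gives $\ell(\Gamma,\mathbf e)=\max(U',0)/h$. Hence $\Gamma$ has action $S=\int_0^{x_b}U'/h$. Steps 1 and 2 show that $\varepsilon\log\tau\to S$, and Step 3 rewrites this as the theorem. Fix $\delta\in(0,S/4)$. Constants $C$ do not depend on $\varepsilon$.

**Step 1: upper bound.** Take tubular coordinates $(x,y)\in\mathbb R\times\mathbb R^{n-1}$ near $\Gamma$. On $\Gamma$ we have $y=0$, $\nabla x=\mathbf e$, and the coordinate gradients are orthonormal. For a straight path these are Cartesian coordinates.

Choose a smooth $\psi=\psi(x)$ with

$$
\psi(0)=\delta,\qquad\psi'>\max(U',0)/h\ \text{ on }[0,x_c],\qquad\psi(x_c)<S+2\delta.
$$

On $\Gamma$, we have $Q(\nabla\psi)=\psi'(h\psi'-U')>0$, and $v=(2h\psi'-U')\mathbf e$ is a positive multiple of $\mathbf e$. Fix $k>0$ such that $Q(\nabla\psi)\ge2k$ and $A\succeq kI$ near $\Gamma$. Put

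$$
\rho=r(x+r)-|y|^2,\qquad T=\{\rho\ge0,\ x\le x_c\}.
$$

As $r\downarrow0$, the paraboloid $T$ shrinks to $\Gamma$. So on $T$, the quantity $v\cdot\nabla x$ is eventually positive and $v\cdot\nabla y_i\to0$ uniformly. Also, $\nabla\rho=r\nabla x-2\sum_iy_i\nabla y_i$ eventually has length at least $\max(r/2,|y|)$. We can therefore fix $r$ so small that

$$
v\cdot\nabla\rho\ge-k|\nabla\rho|\quad\text{and}\quad0<\psi<S+2\delta\quad\text{on }T,
$$

and so that the end face $T\cap\{x=x_c\}$ misses $\overline\Omega$.

Let $f=\rho^3e^{\psi/\varepsilon}$ on $T$ and $f=0$ elsewhere. Then $f$ is $C^2$ near $\overline\Omega$. For small $\varepsilon$, we have $\varepsilon|\operatorname{tr}(A\nabla^2\psi)|\le k$ and $3\varepsilon|\operatorname{tr}(A\nabla^2\rho)|\le k|\nabla\rho|$ on $T$. There, (4) with $\chi=\rho^3$ gives

$$
e^{-\psi/\varepsilon}\mathcal Gf\ \ge\ k\rho\left(\frac{\rho^2}{\varepsilon}-4\rho|\nabla\rho|+6\varepsilon|\nabla\rho|^2\right)=\frac{k\rho}{3\varepsilon}\left(\rho^2+2(\rho-3\varepsilon|\nabla\rho|)^2\right).
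$$

Thus $\mathcal Gf\ge f$ throughout $\Omega$ for small $\varepsilon$. Moreover, $f\ge r^6/8$ on the neighborhood $N=\{\rho>r^2/2,\ x<x_c\}$ of $\{a,b\}$. By (3),

$$
\frac{r^6}{8}\,\mu(N)\le\int\mathcal Gf\,d\mu\le\max f\le Ce^{(S+2\delta)/\varepsilon}.
$$

Assumption 2 now gives $\limsup\varepsilon\log\tau\le S+2\delta$.

**Step 2: lower bound.** Let $\phi(\theta)$ be the infimum of the action over paths from $a$ to $\theta$. Then $\phi(a)=0$, and $\phi\ge S$ outside $V_a$ by Assumption 1. So $G=\{\phi<S-\delta\}$ lies in $V_a$, and $K=\{\delta\le\phi\le S-\delta\}$ contains no critical point.

Appending a short segment to a path shows that $\phi$ is locally Lipschitz, so $G$ is open and $K$ is compact. It also shows that $\nabla\phi\cdot u\le\ell(\theta,u)$ for all $u$, wherever $\phi$ is differentiable. Since $\ell$ is the support function of the ellipsoid $\{Q\le0\}$, we get $Q(\nabla\phi)\le0$ almost everywhere.

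Choose $\kappa>0$ with $\kappa A\preceq I/2$ near $\overline{V_a}$. For $\lambda\in(0,1)$, convexity shows that $\phi_\lambda=(1-\lambda)\phi+\lambda\kappa L$ satisfies

$$
Q(\nabla\phi_\lambda)\le\lambda Q(\kappa\nabla L)\le-\tfrac12\lambda\kappa|\nabla L|^2\quad\text{a.e. near }\overline{V_a}.
$$

Mollification preserves this bound up to a uniformly small error. This follows from Jensen's inequality, because $\nabla\phi_\lambda$ is locally bounded and $A$ and $\nabla L$ are continuous. Taking first $\lambda$ and then the mollification radius small, we obtain a new smooth function $\psi$ with

$$
|\psi-\phi|\le\delta\ \text{ on }\overline G,\qquad Q(\nabla\psi)<0\ \text{ on }K.
$$

Apply (4) with $\chi=1$. For small $\varepsilon$, the function $\mathcal Ge^{\psi/\varepsilon}$ is negative on $K$. On $G\setminus K$ it is at most $C\varepsilon^{-1}e^{2\delta/\varepsilon}$, since $\psi\le2\delta$ there. As $\psi\ge S-2\delta$ on $\partial G$, (3) gives

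$$
e^{(S-2\delta)/\varepsilon}-e^{\delta/\varepsilon}\le C\varepsilon^{-1}e^{2\delta/\varepsilon}\,\mathbb E\sigma_G.
$$

Since $\mathbb E\sigma_G\le\mu(V_a)\le\tau$, we conclude that $\liminf\varepsilon\log\tau\ge S-4\delta$.

**Step 3: the formula.** Letting $\delta\to0$ gives $\varepsilon\log\tau\to S$. If $H_{ae}=|H_{be}|$, then $h$ is constant on $[0,x_b]$, and (6) holds for any $s_*$. Otherwise, write

$$
\frac1h=\frac{w}{H_{ae}}+\frac{1-w}{|H_{be}|},\qquad s_*=\frac1{\Delta L}\int_0^{x_b}wU'\,dx.
$$

By Assumption 3, the continuous function $w$ takes values in $[0,1]$, with $w(0)=1$ and $w(x_b)=0$. Hence $0<s_*<1$, and integrating against $U'$ gives (6). Finally, (1) is equivalent to

$$
\Delta L\left(\frac{s}{H_{ae}}+\frac{1-s}{|H_{be}|}\right)=\varepsilon\log\frac{|H_{be}|\,\tau}{2\pi}.
$$

The left side is affine and nonconstant in $s$, and the right side tends to $S$. So the unique solution $s$ tends to $s_*$, and it lies in $(0,1)$ for small $\varepsilon$. ∎

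### A.2 Proof of Proposition 1

Put $\Psi=\Phi/\varepsilon-\int_0^xm/h$, so that the generator is $\varepsilon h(\partial_x^2-\Psi'\partial_x)$. It maps the functions

$$
F_0(x)=\int_0^xe^{\Psi(z)}\,dz,\qquad F_1(x)=\int_0^x\!\int_{x_-}^z\frac{e^{\Psi(z)-\Psi(u)}}{\varepsilon h(u)}\,du\,dz
$$

to $0$ and $1$, respectively. By optional stopping, the mean exit time is $qF_1(x_-)+(1-q)F_1(x_+)$, where $q=F_0(x_+)/(F_0(x_+)-F_0(x_-))$.

We have $q\to0$ because $\Phi(x_-)>S$. Also, $F_1(x_-)=O(1/\varepsilon)$ because $\Phi$ decreases on $[x_-,0]$.

In the integral $F_1(x_+)$, the phase $\Phi(z)-\Phi(u)$ has its unique maximum at the interior point $(u,z)=(0,x_b)$. Since $h=|U''|$ at both critical points, near this maximum

$$
\Phi(z)-\Phi(u)=S-\tfrac12(1+o(1))\left(u^2+(z-x_b)^2\right).
$$

Laplace's method gives the factor $2\pi\varepsilon e^{S/\varepsilon}$ times the amplitude $\exp(-\int_0^{x_b}m/h)/(\varepsilon H_{ae})$. This is (7). ∎

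The same integral handles the reduced equation when $h$ jumps from $H_{ae}$ to $|H_{be}|$ at the loss level $L(a)+s\Delta L$. The continuous density with $P(x_+)=0$ and current $-(U'P+\varepsilon hP')=\mathbf 1_{\{u>0\}}$ is

$$
P(u)=\int_{\max(u,0)}^{x_+}\frac{e^{(\Phi(z)-\Phi(u))/\varepsilon}}{\varepsilon h(z)}\,dz.
$$

Its mass has the same phase as above, with amplitude $1/(\varepsilon|H_{be}|)$. The ratio of population to flux is therefore $(1+o(1))\,2\pi e^{S/\varepsilon}/|H_{be}|$, which is (1) with this fixed $s$.

### A.3 Proof of Proposition 2

In polar coordinates $(R,\varphi)$, put $x=R-2$ and

$$
L=U(x)+\frac{\varphi^2}{2},\qquad U(x)=\frac{x^2}{2}-\frac{x^3}{3}.
$$

Let $A$ have eigenvalue $1$ in the radial direction and $R^{-2}$ in the angular direction. Take

$$
V_a=\{1<R<3,\ |\varphi|<1\},\qquad\Omega=\{1<R<4,\ |\varphi|<1\}.
$$

Let $\Gamma$ follow the axis $\varphi=0$, with $a,b,c$ at $R=2,3,5$. Extend $L$ and $A$ smoothly from a neighborhood of $\overline\Omega\cup\Gamma$, keeping $A$ positive definite.

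The only critical points in $\overline\Omega$ are $a$ and $b$, so Assumption 2 holds by Appendix B. Their Hessians are $\operatorname{diag}(1,1/4)$ and $\operatorname{diag}(-1,1/9)$, so $A=[H]^+$ at both. Also $h\equiv1$ and $S=\Delta L=1/6$.

In $V_a$ we have $Q(\nabla L)=(R^{-2}-1)\varphi^2/R^2\le0$, strictly off the axis. By (5), the action of a path in $V_a$ is at least its gain in loss, and is strictly larger if the path leaves the axis. On $\partial V_a$ we have $L\ge1/6$, with equality only at $b$. This proves Assumption 1 and uniqueness.

By Itô's formula, until the exit from $\Omega$ the coordinate $x$ satisfies the equation of Proposition 1, with $h=1$, $m=R^{-3}$, $x_-=-1$ and $x_+=2$. The function $F_1$ of Appendix A.2 is increasing, so (3) gives

$$
\tau=\mathbb EF_1(x_{\sigma_\Omega})\le F_1(2)=(1+o(1))\,2\pi\exp\left(\frac{\Delta L}{\varepsilon}-\int_2^3\frac{dR}{R^3}\right).
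$$

The last integral equals $5/72$. ∎

## B Assumptions

**The valley and the path.** XSS enclose the valley by a closed surface and invert $D$, which corresponds to our bounded $V_a$ and positive definite $A$. They require the most likely path to have no transverse gradient and to follow an eigenvector of the Hessian, with which the noise is aligned. Assumption 1 states this, with likelihood measured by the action. We do not need the path to be unique.

Smoothness of $\Gamma$ is no extra restriction. Differentiating $\nabla L=U'\mathbf e$ gives $H\mathbf e=U''\mathbf e+U'\mathbf e'$, so their eigenvector condition forces the path to be straight. Our statement also allows curved paths.

**Quasi-equilibrium.** XSS take the population to be a Gaussian concentrated at $a$. Assumption 2 asks only that a nonvanishing fraction of it lie near $a$ or $b$.

Suppose $\overline\Omega$ is compact and contains no other critical point. For fixed $\varepsilon$ and large $M$, the function $\mathcal Ge^{M\theta^{(1)}}$ is positive on $\overline\Omega$, where $\theta^{(1)}$ is the first coordinate. Itô's formula at bounded stopping times then gives $\tau<\infty$. Next, (3) with $f=L$ gives

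$$
\int|\nabla L|^2\,d\mu\le C(1+\varepsilon\tau).
$$

Hence $\mu(\Omega\setminus N)\le C_N(1+\varepsilon\tau)$ for each neighborhood $N$ of $\{a,b\}$. Step 2 of Appendix A.1 uses only the finiteness of $\tau$ from Assumption 2, and it shows that $\tau\to\infty$. Therefore $\mu(N)/\tau\to1$.

**Two temperatures.** In their proof, XSS assign the temperature of the minimum to the first part of the path and that of the saddle to the rest. Assumption 3 allows any continuous transition within that range. Some such condition is necessary. Steps 1 and 2 give $\varepsilon\log\tau\to\int_0^{x_b}U'/h$ without it. If $h$ is very large over most of the climb, this limit is below $\Delta L/\max(H_{ae},|H_{be}|)$, and no $s\in(0,1)$ satisfies (1) for small $\varepsilon$.
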